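# Beyond Single Minded Agents: Exact Competitive Allocations from Nearly Equal Incomes in Acyclic Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a competitive allocation, agents with budgets of artificial money buy the whole supply at item prices, and each obtains the best bundle it can afford. Brânzei, Lv and Mehta studied this solution for agents who want a single bundle. We let each of $n$ agents value arbitrarily many bundles, its utility being that of the best one it owns. We call a market *acyclic* if the bundles form a totally balanced family, such as intervals of time with arbitrary capacities, or if they are subtrees of a tree and each good has one copy.

When leftover goods can be sold in fractions, every acyclic market has an exact competitive allocation for almost all incomes with $\sum_i b_i>(n-1)\max_i b_i$. Exactly equal incomes suffice if no bundle is listed by two agents. Both hypotheses are sharp. Every income vector violating the inequality fails in some interval market, and every cyclic structure gives a counterexample once copies of it are combined with two-good markets. In totally balanced markets where each good has a twin, fractions are unnecessary for distinct incomes sufficiently close to equal. Agents may have to buy goods they do not use, and we show that this is unavoidable.

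## 1 Introduction

A simple way to share resources fairly is to give everyone the same amount of artificial money and let them shop. Complementarities can prevent such a market from clearing. A research group booking a telescope may need three consecutive nights in March, or failing that two in May, and have no use for anything less. Its demand jumps from one bundle to another as prices move.

Brânzei, Lv and Mehta [10] proposed the *competitive allocation from equal incomes* (CAEI) for these settings. Everything must be sold, but agents may keep money and may buy goods they do not need. For single minded agents, they proved existence for divisible goods and cake cutting and characterized it for discrete goods, building on [9]. They left open the broader question of fair division with complementarities. Inamdar, Jain and Pandey [17] have since studied envy-freeness, without prices, for discrete Leontief valuations.

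For general preferences, the known existence theorems relax feasibility. Budish [11] perturbs the incomes and allows a clearing error that grows with the number of goods and the size of the bundles. Nguyen, Teytelboym and Vardi [23] add up to $k-1$ copies of each good when bundles have size at most $k$. Exact equilibria for generic incomes are known for at most three goods, for some cases with four goods or two agents, and for lexicographic preferences [2, 3, 24]. With five indivisible goods and two agents, they can fail for all income ratios between $1$ and $4/3$ [3]. When money has intrinsic value, the complementarities compatible with equilibrium are well understood [4, 18]. That theory excludes even two adjacent time slots, if one agent needs both and another needs either.

We ask which families of bundles admit an exact competitive allocation *however the agents rank them*.

### 1.1 Our Contribution

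The answer is acyclicity: totally balanced families with arbitrary supplies, and tree families with unit supplies. There is no bound on the number of agents, goods or alternatives, or on the size of a bundle. When leftovers are divisible, we prove the following.

- **Existence.** An acyclic market has a competitive allocation for all incomes with $\sum_i b_i>(n-1)\max_i b_i$, outside finitely many hyperplanes. The number of unused units of a positively priced good is bounded independently of $n$ and the supplies. The inequality cannot be weakened (Theorems 1 and 2).
- **Equal incomes.** Sufficiently near equal incomes, it is enough that agents who list a common bundle have different incomes. In particular, an acyclic market with disjoint lists has an exact CAEI (Theorem 3).
- **Necessity.** Consider a class of bundle families that is closed under disjoint unions and contains the intervals on two goods. It guarantees existence for generic, nearly equal incomes and all supplies if and only if its members are totally balanced. For unit supplies, the condition is that they are tree families (Theorem 4).

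The existence results apply to cake cutting with finitely many contiguous alternatives per agent (Theorem 5). For continuous, strictly monotone valuations of intervals, every connected envy-free division is competitive (Theorem 6). For indivisible goods in totally balanced markets, Theorem 3 continues to hold if each good has a twin. Without twins, equal incomes and an arbitrarily small overdraft suffice (Theorem 7). Finally, every acyclic market has a partial allocation that is envy-free up to any good, maximin share fair and weakly Pareto optimal (Theorem 8).

The main proof varies the weights in a welfare linear program, in the spirit of Negishi [22], and breaks ties through incomes, as in [11]. It rounds the whole family of fractional optima continuously *before* taking a fixed point, so that no good is oversold. The use of topological connectivity to find one representative per agent comes from Aharoni and Haxell [1] and Meshulam [21]. The connectivity we need is a capacitated relative of the shellability of independence complexes of chordal graphs [26].

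## 2 Background

There are agents $N=\{1,\dots,n\}$ and a finite set $M$ of goods. Good $j$ has a positive integer supply $Q_j$. We identify a set of goods with its indicator vector, write $p(B)=\sum_{j\in B}p_j$, and write $|y|$ for the sum of the entries of a nonnegative vector $y$.

Let $\mathcal B$ be a family of nonempty subsets of $M$, called *bundles*. Agent $i$ has a *list* $\mathcal D_i\subseteq\mathcal B$ and an arbitrary value $v_i(D)>0$ for each $D\in\mathcal D_i$. With $v_i(\emptyset)=0$, its utility for $\mathbf z\in\mathbb R_+^M$ is
$$V_i(\mathbf z)=\max\{v_i(D): D\in\mathcal D_i\cup\{\emptyset\},\ D\le \mathbf z\}.$$
A single minded agent has a list of length one.

Given positive incomes $b=(b_1,\dots,b_n)$, a *competitive allocation* consists of prices $p\in\mathbb R_+^M$ and vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R_+^M$ such that:

- $\sum_i\mathbf x_i=Q$;
- $p\cdot\mathbf x_i\le b_i$ for every $i$;
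- $V_i(\mathbf z)\le V_i(\mathbf x_i)$ whenever $p\cdot\mathbf z\le b_i$.

When all incomes are $1$, this is the CAEI of [10]. It is *integral* if all the $\mathbf x_i$ are integer vectors. We write $b_{\max}=\max_i b_i$.

A *selection* is a tuple $X=(X_1,\dots,X_n)$ with $X_i\in\mathcal D_i\cup\{\emptyset\}$ and $\sum_iX_i\le Q$. The remaining units are *unused*. Agent $i$ *covets* $D\in\mathcal D_i$ if $v_i(D)>v_i(X_i)$. Prices $p$ *support* $X$ at $b$ if, for each $i$, we have $p(X_i)\le b_i$ and every bundle coveted by $i$ costs more than $b_i$.

**Lemma 1.** *A competitive allocation exists if and only if some selection is supported at $b$ by prices with $p\cdot Q\le\sum_i b_i$.*

*Proof.* Given a competitive allocation, let $X_i$ attain $V_i(\mathbf x_i)$. Conversely, divide the unused goods in proportion to the unspent incomes $b_i-p(X_i)$. If these are all zero, the unused goods are free and can go to anyone. ∎

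A *cycle* consists of $k\ge3$ distinct goods $g_1,\dots,g_k$ and bundles $C_1,\dots,C_k$ with $C_s\cap\{g_1,\dots,g_k\}=\{g_s,g_{s+1}\}$, indices taken modulo $k$. A family without cycles is *totally balanced*. Examples are intervals of a line, laminar families, and downward paths in a rooted tree. A *tree family* is one whose bundles are all connected in some tree on $M$.

A market is **acyclic** if $\mathcal B$ is totally balanced, or if $\mathcal B$ is a tree family and all supplies are $1$.

We use four known facts.

- **(F1)** The bundles and goods of a totally balanced family can be ordered so that, if $B<B'$ both contain $j$ and $B$ contains a good $j'>j$, then $j'\in B'$ [15].
- **(F2)** For a totally balanced family, any polytope in $[0,1]^M$ defined by constraints $p(B)\le1$, $p(B)=1$ or $p(B)\ge1$ on bundles has integral vertices. This holds for all balanced matrices [12, 14].
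- **(F3)** A family is a tree family if and only if pairwise intersecting bundles always share a good, and its intersection graph has no chordless cycle of length at least four [13].
- **(F4)** Consider a nonempty finite simplicial complex whose facets all have $n$ vertices. It is *shellable* if the facets can be ordered so that, whenever $F<G$, some facet $G'<G$ satisfies $G\setminus G'=\{e'\}$ with $e'\notin F$. Such a complex is $(n-2)$-connected: every continuous map into it from a sphere of dimension at most $n-2$ extends to the ball [7].

## 3 Multiple Divisible Goods

In this section agents need whole units, but fractions of a unit may be sold. Let $d_j$ be the number of bundles in $\mathcal B$ that contain good $j$.

### 3.1 Existence

The following theorem is the core of the paper. The reserve price $\gamma$ is needed only in Section 3.2.

**Theorem 1.** *Fix an acyclic market, positive incomes $b$, and numbers $\epsilon>0$ and $\gamma\ge0$. There are incomes $b'_i\in[b_i,b_i+\epsilon]$, a selection $X$, and prices $p_j\ge\gamma$ supporting $X$ at $b'$, such that*
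$$p\cdot Q\le(n-1)b_{\max}+\epsilon+\gamma|Q|.$$
*Moreover, each good with $p_j>\gamma$ has fewer than $d_j$ unused units.*

For the proof, add a dummy good $0$ with supply $n$. Put the bundle $\{0\}$ on every list with value zero, to represent receiving nothing. A *fractional packing* in $R$ is a weighting $y\ge0$ of bundles with $\sum_By_BB\le R$.

**Lemma 2.** *The bundles can be ordered so that (a) holds. In addition, (b) holds.*

*(a) If a multiset of bundles fits in $Q$ and none precedes $B$, their intersections with $B$ form a chain under inclusion.*

*(b) If $y$ is a fractional packing in an integer vector $R\le Q$, then some multiset of at least $|y|$ bundles from the support of $y$ fits in $R$.*

*Proof.* We choose an order in which each $B$ has one of two properties:

1. The sets $B\cap B'$, for $B'\ge B$, form a chain.
2. Some good of $B$ with supply $1$ belongs to every $B'\ge B$ that meets $B$.

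The dummy bundle always has property 1. For a totally balanced family, use (F1): each $B\cap B'$ is a final segment of $B$. For a tree family, root the tree and order the bundles by nonincreasing depth of their top vertices. The top of $B$ then gives property 2. Either property implies (a).

For (b), we use the greedy argument of [15] and induct on $|R|$. If $y\ne0$, let $B$ be the first bundle in its support. Then $B\le R$, since $R$ is integral. It suffices to remove weight at most $1$ from $y$ so that the remainder fits in $R-B$.

Under property 2, remove all weight on bundles meeting $B$. Under property 1, go through those bundles by decreasing intersection with $B$, until one unit of weight has been removed or none is left. The load on each good of $B$ then falls by $1$ or becomes zero. ∎

An *option* is a pair $(i,B)$ with $B$ on the list of $i$. Let $P$ be the polytope of weightings $\xi\ge0$ of options with $\sum_{i,B}\xi_{i,B}B\le Q$. There is no constraint on the total weight of any one agent. Put $y_B(\xi)=\sum_i\xi_{i,B}$.

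For $\xi\in P$ with $n-1<|\xi|<n$, we define a complex $K(\xi)$ of roundings. A *slot* is a pair $(B,c)$ with $c\in\{1,\dots,n\}$. It is *compulsory* if $c\le\lfloor y_B(\xi)\rfloor$. The possible vertices are the triples $(i,B,c)$ with $\xi_{i,B}>0$. A facet is a set of $n$ vertices such that:

- their slots are distinct and include every compulsory slot;
- their bundles together fit in $Q$.

A facet may use the same agent many times. Our goal is a facet that uses each agent once.

**Lemma 3.** *The complex $K(\xi)$ is nonempty and $(n-2)$-connected.*

*Proof.* Let $y=y(\xi)$ and $f_B=\lfloor y_B\rfloor$. Then $y-f$ is a fractional packing in $Q-\sum_Bf_BB$ of weight greater than $n-1-|f|$. Lemma 2(b) supplies $n-|f|$ bundles to add to the compulsory ones. Thus a facet exists.

Order the vertices by putting those in compulsory slots first, and sorting the others by the bundle order of Lemma 2. Order facets lexicographically: $F<G$ if the first vertex $e$ of their symmetric difference is in $F$. Given $F<G$, we find $e'\in G\setminus F$ such that $G-e'+e$ is a facet. Necessarily $e'>e$, so this verifies (F4).

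If a vertex of $G$ occupies the slot of $e$, let it be $e'$. It is not in $F$, and the exchange preserves slots and bundles.

Otherwise the slot of $e$ is not compulsory. Let $B$ be its bundle. Every vertex after $e$ has a noncompulsory slot and a bundle no earlier than $B$. Let $J$ be the set of goods of $B$ whose supply $G$ exhausts. If $J$ is empty, any $e'\in G\setminus F$ works.

If $J$ is nonempty, let $G_j$, for $j\in J$, be the set of vertices of $G$ after $e$ that use good $j$. These sets form a chain by Lemma 2(a). Choose $j$ with $G_j$ smallest. The facets agree before $e$, and $F$ spends a unit of $j$ on $e$. So $F$ has fewer than $|G_j|$ vertices after $e$ that use $j$, and there is some $e'\in G_j\setminus F$. This vertex uses every good in $J$, so removing it makes room for $e$. ∎

Fix $T>0$ and let $\Delta=\{u\in\mathbb R^n_+:|u|\le T\}$.

**Lemma 4.** *Let $\xi:\Delta\to P$ be affine on each simplex of a finite triangulation. Suppose that $\xi_{i,B}(u)=0$ when $u_i=0$, and that $|\xi(u)|\ge n$ when $|u|=T$. For all but finitely many $\mu\in(n-1,n)$, there is a point $u$ with $|\xi(u)|=\mu$ such that a facet of $K(\xi(u))$ uses every agent.*

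*Proof.* Take $\mu$ different from the values of $|\xi|$ at the vertices of the triangulation. Then $Z=\{u:|\xi(u)|=\mu\}$ is a compact polyhedron of dimension at most $n-1$. Triangulate $Z$ so that, on each simplex, $\xi$ is affine and each $y_B$ stays between two consecutive integers.

On the relative interior of a simplex $\tau$, the support of $\xi$ and the numbers $\lfloor y_B\rfloor$ are constant. Hence $K(\xi(u))$ is a fixed complex $K_\tau$ there. On passing to a face $\tau'$, the support can only shrink and the floors can only increase. Therefore $K_{\tau'}\subseteq K_\tau$.

By Lemma 3, we can build a continuous map $h$ on $Z$ with $h(\tau)\subseteq K_\tau$, extending it over simplices in order of dimension. Let $g_i(u)$ be the total barycentric weight that $h(u)$ puts on vertices of agent $i$. Then $\sum_i g_i=1$ on $Z$, and $g_i(u)=0$ when $u_i=0$. It suffices to find $u\in Z$ at which all the $g_i$ are equal: a facet of $K(\xi(u))$ containing $h(u)$ then uses every agent.

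By Tietze's theorem, extend each $g_i$ to a continuous function $\Delta\to[0,1]$ that vanishes when $u_i=0$. Define
$$\Phi_i(u)=\mu-|\xi(u)|+\frac1n\sum_kg_k(u)-g_i(u).$$
Apply Brouwer's theorem to the map sending $u$ to the point of $\Delta$ nearest to $u+\Phi(u)$. At a fixed point, $\Phi(u)$ is in the normal cone of $\Delta$. That is, $\Phi_i(u)=\alpha-\beta_i$ with $\alpha,\beta_i\ge0$, where $\alpha>0$ requires $|u|=T$ and $\beta_i>0$ requires $u_i=0$.

Suppose $\beta_i>0$. Then $g_i(u)=0$, so $\Phi_i(u)$ is a largest coordinate and every $\beta_k$ is positive. Hence $u=0$ and $\alpha=0$. But $\Phi_i(0)=\mu>0$, a contradiction.

Thus $\beta=0$, the $g_i(u)$ are equal, and $\alpha=\mu-|\xi(u)|$. If $\alpha$ were positive, we would have $|u|=T$ and $|\xi(u)|\ge n>\mu$, which is impossible. So $u\in Z$. ∎

*Proof of Theorem 1.* Write the list of agent $i$ as $D_{i,1},\dots,D_{i,\ell_i}$ in nonincreasing order of value, ending with the dummy bundle. Put
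$$L=\max_i\ell_i,\qquad T=n(L+1),\qquad \eta=\frac{\epsilon}{2nL}.$$
For real $t$, let $\phi_i(t)=b_i\min\{t,1\}+\eta t$, which has the same sign as $t$. For $u\in\Delta$, give the option $(i,D_{i,k})$ the coefficient
$$w_{i,k}(u)=\phi_i(u_i-k)-\gamma\,|D_{i,k}\setminus\{0\}|,$$
and consider maximizing $w(u)\cdot\xi$ over $P$. Raising $u_i$ activates the options of agent $i$ from the best one down.

The polytope $P$ has finitely many vertices. So each $u^*\in\Delta$ has a neighborhood in which every optimal vertex is also optimal for $w(u^*)$. Triangulate $\Delta$ so finely that every simplex lies in one such neighborhood. Choose an optimal vertex of $P$ at each vertex of the triangulation, and interpolate affinely. Each resulting $\xi(u)$ is optimal for some $w(u^*)$.

If $u_i=0$, all coefficients of agent $i$ are negative, so an optimum gives its options no weight. If $|u|=T$, some $u_i\ge L+1$, so a dummy option has a positive coefficient and an optimum uses all $n$ dummy units. Both properties survive interpolation within these faces of $\Delta$.

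Apply Lemma 4 with $\mu\le n-1+\epsilon/(2b_{\max})$. We obtain $\xi$, optimal for some $w(u^*)$, with $|\xi|=\mu$. We also obtain bundles $X_i=D_{i,k_i}$ that fit in $Q$, satisfy $\xi_{i,X_i}>0$, and include each $B$ at least $\lfloor y_B(\xi)\rfloor$ times.

Let $q\ge0$ be an optimal dual solution. The dummy good is not exhausted, so $q_0=0$. Set $p_0=0$ and $p_j=q_j+\gamma$ for the real goods. Dual feasibility and complementary slackness give
$$p(D_{i,k})\ge\phi_i(u_i^*-k),\quad\text{with equality for }k=k_i.$$
Taking $k=\ell_i$ shows that $u_i^*\le\ell_i$. Taking $k=k_i$ shows that $u_i^*\ge k_i$.

Set $b_i'=b_i+\eta(u_i^*-k_i)\in[b_i,b_i+\epsilon]$. Then $p(X_i)\le b_i'$. For $k<k_i$ we have $u_i^*-k\ge1$, and hence
$$p(D_{i,k})\ge b_i+\eta(u_i^*-k)>b_i'.$$
Thus $p$ supports $X$ at $b'$, once dummy bundles are replaced by $\emptyset$. By strong duality,
$$q\cdot Q=w(u^*)\cdot\xi\le\mu(b_{\max}+\eta L)\le(n-1)b_{\max}+\epsilon.$$
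Finally, if $q_j>0$ then $\sum_{B\ni j}y_B(\xi)=Q_j$. So $X$ uses at least $\sum_{B\ni j}\lfloor y_B(\xi)\rfloor>Q_j-d_j$ units of $j$. ∎

We now discard the dummy good and remove the perturbation of the incomes. The passage from dense to generic existence below is also used by Manjunath and Tamura [20] for unit demand exchange economies.

**Theorem 2.** *Every acyclic market has a competitive allocation for all positive incomes satisfying*
$$\sum_i b_i>(n-1)b_{\max},\tag{1}$$
*outside finitely many hyperplanes that depend on the market. It can be chosen so that each positively priced good $j$ has fewer than $d_j$ unused units.*

*Conversely, for every $b$ violating (1), some market with interval bundles and unit supplies has no competitive allocation.*

*Proof.* For a selection $X$, let $\Omega_X$ be the set of incomes at which $X$ is supported by prices that satisfy $p\cdot Q\le\sum_i b_i$ and vanish on every good $j$ with at least $d_j$ unused units. By Fourier–Motzkin elimination, $\Omega_X$ is defined by finitely many weak and strict linear inequalities.

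There are finitely many selections. Theorem 1, with $\gamma=0$ and $\epsilon\to0$, therefore puts every $b$ satisfying (1) in the closure of some $\Omega_X$. Unless $b$ lies on a defining hyperplane of that set, it belongs to $\Omega_X$, and Lemma 1 applies.

For the converse, let agent $n$ be richest. Arrange $n-1$ disjoint blocks on a line, each with more than $\sum_i b_i/\min_i b_i$ goods. Agent $i<n$ lists the single goods of block $i$, and agent $n$ lists the whole blocks. All values are $1$.

In a competitive allocation the total price is at most $\sum_i b_i$. Each $i<n$ can therefore afford a good in its block, and must own one. Some block costs at most $\sum_i b_i/(n-1)\le b_n$, so agent $n$ must own a block. These requirements are incompatible. ∎

If (1) fails strictly, the same market is a counterexample for all nearby incomes, so genericity does not help.

### 3.2 Equal incomes

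Equal incomes may lie on the exceptional hyperplanes. Call $b$ *admissible* if any two agents whose lists share a bundle have different incomes.

**Theorem 3.** *For every acyclic market there is $\delta>0$ such that a competitive allocation exists for all admissible $b\in[1,1+\delta]^n$. In particular, a CAEI exists if the lists are pairwise disjoint.*

We first find prices that work up to ties, and then break the ties.

**Lemma 5.** *For any numbering of the agents in an acyclic market, there are a selection $X$ and prices $p^0$ such that:*

*(a) $p^0(X_i)\le1$ for all $i$, every coveted bundle costs at least $1$, and $p^0\cdot Q\le n-1$;*

*(b) no coveted bundle is a proper subset of any $X_k$;*

*(c) if $i$ covets $X_k$, then $i<k$.*

*If $\mathcal B$ is totally balanced, we may take $p^0\in\{0,1\}^M$.*

*Proof.* For $\theta>0$, apply Theorem 1 with $b_i=1+i\theta$, $\epsilon=\theta$ and $\gamma=(n+1)\theta$. Each $X_k$ costs at most $1+\gamma$, so its proper subsets cost at most $1$. This gives (b). If $i$ covets $X_k$, then $i\ne k$ and $1+i\theta<p(X_k)\le1+(k+1)\theta$. This gives (c).

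Let $\theta\to0$ along a sequence on which $X$ is constant and the prices converge. The limit satisfies (a), and still does after every price is capped at $1$. In the totally balanced case, minimize $p^0\cdot Q$ over $[0,1]^M$ subject to the bundle constraints in (a), and apply (F2). ∎

Fix this selection. Let $\mathcal X$ be the set of its nonempty bundles and $\mathcal A$ the set of coveted bundles. The next lemma generalizes the asymmetric endpoint prices that [10] uses for interval scheduling.

**Lemma 6.** *There is $\delta_0\in(0,1)$ such that, for any numbers $c_B\in[1,1+\delta_0]$ indexed by $\mathcal A\cup\mathcal X$, some $p^1\in[0,2]^M$ satisfies $p^1(B)\ge c_B$ on $\mathcal A$ and $p^1(B)\le c_B$ on $\mathcal X$.*

*Proof.* Any nonnegative solution can be capped at $2$. If there is none, Farkas' lemma gives nonnegative weights $y$ on $\mathcal A$ and $z$ on $\mathcal X$ with $c\cdot y>c\cdot z$ and
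$$\sum_By_BB\le\sum_Bz_BB.\tag{2}$$
Cancel common terms so that the supports are disjoint, and scale so that $|y|+|z|=1$.

If no $\delta_0$ works, a limit of such pairs has disjoint supports, satisfies (2), and has $|y|\ge|z|>0$. By Lemma 5(b), no bundle in the support of $y$ is contained in a bundle in the support of $z$. We show that this forces $|y|<|z|$, a contradiction.

*Totally balanced case.* Process the goods in the order of (F1). On reaching $j$, we maintain that bundles of positive $y$-weight contain only goods $\ge j$, and that (2) holds on those goods.

While some $A\ni j$ has $y_A>0$, choose $C\ni j$ with $z_C>0$. By (F1), the restrictions of $A$ and $C$ to the goods $\ge j$ are comparable. Since $A\not\subseteq C$, the restriction of $C$ is a proper subset of $A$. Subtract $\min\{y_A,z_C\}$ from both weights.

This step preserves the invariant and the difference $|z|-|y|$. It also leaves $z\ne0$, because a good of $A\setminus C$ was covered by another bundle of positive $z$-weight. Each step sets a weight to zero, so the process ends with $y=0$ and $z\ne0$. Hence originally $|y|<|z|$.

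*Tree case.* The support of $z$ consists of disjoint subtrees of the rooted tree. Let $C^*$ be one whose top has minimum depth. Each $A$ with $y_A>0$ is covered by these subtrees and contains an edge between two of them. The lower end of that edge is the top of some $C\ne C^*$. Charge $y_A$ to $C$. By (2) at its top, $C$ receives a total charge of at most $z_C$. So $|y|\le|z|-z_{C^*}<|z|$. ∎

*Proof of Theorem 3.* Number the agents by nondecreasing income. There are finitely many numberings, so it suffices to find $\delta$ for each. Take $X$, $p^0$ and $\delta_0$ from Lemmas 5 and 6, and set $\rho=1/(2n|Q|)$ and $\delta=\rho\delta_0/2$.

For $B\in\mathcal X$, let $m_B=\min\{b_k:X_k=B\}$ and $c_B=1+(m_B-1)/\rho$. For $B\in\mathcal A\setminus\mathcal X$, let $c_B=1+\delta_0$. With $p^1$ from Lemma 6, put
$$p=(1-\rho)p^0+\rho p^1.\tag{3}$$
Each $B\in\mathcal X$ costs at most $m_B$, with equality if it is coveted. Every other coveted bundle costs at least $1+2\delta$, which nobody can afford.

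If $i$ covets $B\in\mathcal X$, then every agent $k$ with $X_k=B$ has $k>i$ and shares a listed bundle with $i$. Admissibility gives $m_B>b_i$. Thus $p$ supports $X$ at $b$. Finally $p\cdot Q\le n-1+1/n\le\sum_i b_i$, and Lemma 1 applies. ∎

### 3.3 Necessity of acyclicity

A particular market with cycles may well have a competitive allocation. However, the effect of any cycle can be amplified. Call $\{\{a\},\{a'\},\{a,a'\}\}$ the *pair family*.

**Theorem 4.** *Suppose $\mathcal B$ is not totally balanced. There are $\delta>0$ and a market, built on a disjoint union of copies of $\mathcal B$ and of the pair family, with no competitive allocation for any $b\in[1,1+\delta]^n$. If $\mathcal B$ is not a tree family, there is such a market with unit supplies.*

*Proof.* We first construct supplies $Q$, lists for $t$ agents, and $\kappa\in(0,\frac12]$ on a single copy of $\mathcal B$, such that:

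- **(G1)** no selection gives all $t$ agents a nonempty bundle;
- **(G2)** if every bundle on some agent's list costs more than $1$, then $p\cdot Q>t-1+\kappa$.

For the first claim, take a cycle $C_1,\dots,C_k$. Give its goods $g_s$ supply $1$ and all other goods supply $k$. For the second claim, suppose first that $C_1,\dots,C_k$ is a chordless cycle as in (F3), and use unit supplies.

In both cases no $C_s$ can be selected twice, consecutive bundles cannot both be selected, and $\sum_sC_s\le2Q$. If $k$ is even, the bundles of either parity together fit in $Q$. If $k=2t-1$, let all $t$ agents list the whole cycle. If $k=2t$, let one agent list the odd bundles and the others the even ones. Then (G1) and (G2) hold with $\kappa=\frac12$.

By (F3), the remaining case has $k\ge3$ pairwise intersecting bundles with no common good. Use unit supplies and let $t=2$ agents list them all. Since $\sum_sC_s\le(k-1)Q$, we can take $\kappa=1/(k-1)$.

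Now take $S\ge2/\kappa$ copies of this market, with all listed bundles valued at $2$. For each $s<S$, add goods $a_s,a_s'$ of unit supply. Every agent of copy $s$ values each of $\{a_s\}$ and $\{a_s'\}$ at $1$. One agent of copy $s+1$, its *leader*, values $\{a_s,a_s'\}$ at $3$.

Put $\delta=\kappa/(2t)$, and suppose some selection is supported at $b\in[1,1+\delta]^n$. We show by induction that no agent of copy $s$ obtains value $3$. This is clear for $s=1$.

Given the claim for $s$, (G1) yields an agent of copy $s$ with value at most $1$. By (G2), the goods of that copy cost more than $t-1+\kappa$. If $s<S$, this agent either selects one of $a_s,a_s'$ or covets both, and in the latter case the pair costs more than $2$. Either way the next leader does not select the pair, which completes the induction. That leader covets the pair, so the pair costs more than $1$.

The whole supply therefore costs more than
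$$S(t-1+\kappa)+S-1\ \ge\ St(1+\delta)\ \ge\ \sum_i b_i.$$
By Lemma 1 there is no competitive allocation. ∎

Theorems 3 and 4 give the characterization of classes stated in Section 1.1.

## 4 Cake Cutting

The resource is now $[0,1]$. Pieces are finite unions of intervals, with endpoints ignored, and prices are given by a nonnegative integrable density. The utility of a piece is the highest value of a listed interval inside it, or zero if there is none.

**Theorem 5.** *Suppose each agent lists finitely many intervals of positive length. A competitive allocation exists for almost all incomes satisfying (1), and for all admissible incomes sufficiently close to equal. If no interval is listed by two agents, a CAEI exists.*

*Proof.* Cut the cake at all listed endpoints and treat the segments as goods of unit supply. The bundles are intervals, so Theorems 2 and 3 apply. Spread the price of each segment uniformly over it, and realize fractions of segments as subintervals. ∎

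For continuous, strictly monotone valuations, no cake needs to be wasted. Let each agent list every interval $[s,t]$, with a value $v_i(s,t)$ that is continuous, strictly increasing under inclusion, and zero when $s=t$. Envy-free partitions into $n$ intervals then exist by Stromquist's theorem [25]. Berliant, Thomson and Dunz [5] studied their efficiency. We show that they can always be priced.

**Theorem 6.** *For these valuations, an allocation of the whole cake into $n$ intervals is envy-free if and only if some price density makes it a CAEI. The density can be chosen so that every agent spends its entire income.*

*Proof.* Every CAEI is envy-free, since each agent can afford the piece of any other. Conversely, take an envy-free allocation with utilities $U_i$. Its cuts satisfy $0=c_0<\dots<c_n=1$.

Put $G(s,t)=\max_i(v_i(s,t)-U_i)$. This function is continuous, strictly increasing under inclusion, and zero on each allocated piece. For $1\le k<n$ and $t\in[c_k,c_{k+1}]$, there is therefore a unique $\sigma_k(t)\in[c_{k-1},c_k]$ with $G(\sigma_k(t),t)=0$. The map $\sigma_k$ is an increasing homeomorphism from piece $k+1$ onto piece $k$.

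We define a cumulative price $F_k$, rising strictly from $0$ to $1$, on each piece. Let $F_1$ be linear, and let $F_{k+1}$ be the least concave majorant of $F_k\circ\sigma_k$. This majorant is continuous, has the same endpoint values, and equals $1$ only at the right endpoint. Being concave, it is strictly increasing and absolutely continuous. The derivatives of the $F_k$ form a density under which each piece costs $1$.

An interval $[s,t]$ that some agent prefers to its own has $G(s,t)>0$, so it is not contained in a piece. If it contains a piece, it costs more than $1$. Otherwise $c_{k-1}<s<c_k<t<c_{k+1}$ for some $k$, and $s<\sigma_k(t)$. Its price is then
$$1-F_k(s)+F_{k+1}(t)\ \ge\ 1-F_k(s)+F_k(\sigma_k(t))\ >\ 1.$$
So no agent can afford a better piece. ∎

## 5 Multiple Discrete Goods

We now require every unit to be sold whole. Theorem 3 does not carry over without a further assumption.

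**Example 1.** There are three goods of unit supply. Agent 1 lists $\{1,2\}$ above $\{3\}$, and agent 2 lists $\{2,3\}$ above $\{1\}$. The lists are disjoint and consist of intervals. By symmetry, suppose agent 1 owns good 2. If it owns another good, agent 2 envies it. Otherwise it envies agent 2. So there is no integral CAEI.

Call two goods *twins* if they have the same supply and belong to the same bundles. For example, the two half-hours of an hour are twins when all requests are for whole hours. Halving is also the device behind the cake cutting existence theorem of [10].

**Theorem 7.** *Let $\mathcal B$ be totally balanced, with arbitrary supplies.*

*(a) There are prices in $\{0,1\}^M$ and an integral allocation of the whole supply such that each agent pays at most $1$, and anything it strictly prefers costs at least $1$.*

*(b) If every good has a twin, there is $\delta>0$ such that an integral competitive allocation exists for all admissible $b\in[1,1+\delta]^n$.*

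*Proof.* (a) Take $X$ and $p^0\in\{0,1\}^M$ from Lemma 5, and let $r$ be the number of unused units of price $1$. Since $r+\sum_i p^0(X_i)\le n-1$, at least $r+1$ agents have $p^0(X_i)=0$. Give these units to $r$ different such agents, and distribute the free unused units arbitrarily.

(b) Keep one representative from each class of twins. The reduced market is totally balanced. Run the proof of Theorem 3 on it with $p^0\in\{0,1\}^M$, obtaining $X$ and the prices (3). Define $r$ as in (a). The term $\rho p^1$ contributes at most $1/n$ to the price of the whole supply.

In the original market, charge $(1-1/n)p_j$ for the representative $j$, charge $p_j/n$ for one of its twins, and make any other twins free. Bundle prices are unchanged, so $X$ is still supported.

Choose $r+1$ agents with $p^0(X_i)=0$. Give each of the first $r$ one unused unit of a representative with $p_j^0=1$. Each pays at most $(1-1/n)+1/n=1$ in total. Give all other unused units to the last agent, who pays at most $r/n+1/n\le1$. ∎

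Multiplying the prices in (a) by $1+\epsilon$ gives the overdraft guarantee of Section 1.1. Each agent pays at most $1+\epsilon$ and does at least as well as with anything affordable from an income of $1$.

## 6 Relation to Other Fairness Solution Concepts

The *maximin share* of agent $i$ is the largest value of $\min_kV_i(\mathbf z_k)$ over divisions $Q=\mathbf z_1+\dots+\mathbf z_n$. Connected maximin share allocations exist on trees [8]. On paths, complete connected allocations that are envy-free up to one good exist [6, 16]. Allowing unused goods gives envy-freeness up to *any* good together with the maximin share, in every acyclic market.

**Theorem 8.** *Every acyclic market has a selection $X$ such that:*

*(a) $V_i(X_i)\ge V_i(X_k\setminus\{j\})$ for all agents $i,k$ and goods $j\in X_k$;*

*(b) every agent receives at least its maximin share of the whole supply;*

*(c) no allocation of the whole supply makes every agent strictly better off.*

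*Proof.* Take $X$ from Lemma 5. Part (a) follows from Lemma 5(b). If (b) or (c) failed, then $n$ coveted bundles, possibly with repetitions, would fit in $Q$. They would cost at least $n$ at prices $p^0$, whereas $p^0\cdot Q\le n-1$. ∎

One might also want unused goods to have price zero, as unsold goods do in a Walrasian equilibrium. This is impossible even on a line.

**Example 2.** There are seven goods of unit supply and three agents with incomes in $[1,\frac32]$.

- Agent 1 values $\{3,4\}$ at $2$, and each of $\{1\},\{2\}$ at $1$.
- Agent 2 values $\{4,5\}$ at $2$, and each of $\{6\},\{7\}$ at $1$.
- Agent 3 values each of $\{1,2,3\},\{5,6,7\}$ at $1$.

Suppose a selection is supported by prices that vanish on unused goods. If agent 3 selects $\{1,2,3\}$, then agent 1 covets three disjoint bundles. They cost more than $3$ in total, but the at most two selected bundles cost at most $3$. The case $\{5,6,7\}$ is symmetric.

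So agent 3 selects nothing. One of the other agents, by symmetry agent 1, misses its first choice. Then $\{3,4\}$ and $\{5,6,7\}$ together cost more than $2$. Only agent 2 can be using these goods, and it pays at most $\frac32$, a contradiction.

Thus the freedom in [10] to buy goods without using them is essential to Theorems 2 and 3.

## 7 Discussion

With divisible leftovers, acyclicity and inequality (1) mark the limits of guaranteed generic existence for arbitrary rankings of bundles. Three questions remain.

First, the proof of Theorem 1 is topological and gives no polynomial time algorithm. The related problem of contiguous envy-free cake cutting is PPAD-complete [19], and the complexity of finding competitive allocations in acyclic markets is open.

Second, Example 1 uses exactly equal incomes. We do not know whether the twins in Theorem 7(b) can be dropped when all incomes are distinct, or whether that theorem extends to tree families.

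Third, our agents use one unit of each good in a bundle. It would be interesting to find the corresponding structural condition for agents who need different quantities.
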